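# On the Convergence of Adversarially Robust Policy Optimization: A Proof Along One Path

Claude

*Autonomous unpublished manuscript*

## Abstract

Adversarially robust policy optimization (ARPO) trains a policy against worst-case perturbations of its observations. Li et al. (2025) proved that it approaches first-order stationarity at rate $O(K^{-1/2})$, up to an error set by the accuracy of the adversary. Their proof, like its predecessors in supervised learning, tracks how the strongest adversary moves with the policy and deduces that the robust value has a Lipschitz gradient. This paper shows that *the strongest adversary does not need to be tracked*. We join the current policy and adversary to any other pair by an explicit path along which *the adversary's motion cannot lower the value*. One integration and one telescoping sum then give the theorem with its original constants. A second choice of path shows that one of the Lipschitz assumptions is unnecessary.

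## 1 Introduction

Small perturbations of state observations can severely degrade a deep reinforcement learning agent. The state-adversarial Markov decision process of Zhang et al. (2020) models this threat and leads to a maximin problem, in which the agent maximizes its value against the strongest adversary. Li et al. (2025) call this problem ARPO. Their main convergence result (Theorem 3.2, restated there as Theorem C.2) bounds the average squared gradient of the robust value when the inner problem is solved approximately.

Their proof follows the route of Sinha et al. (2018) and Wang et al. (2019). It shows in turn that the strongest adversary, the sampled gradient against it, and the gradient of the robust value are Lipschitz in the policy. The last step relies on an envelope formula of Danskin type. The descent lemma then yields a quadratic lower bound on the robust value, which is the only part of this chain that the convergence argument uses.

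In this paper, we prove that lower bound directly. While the policy takes its step, we move every state's perturbation toward an *arbitrary* target at one common speed. We choose the speed so that strong convexity offsets whatever the policy's motion offers the adversary. This holds for each sample separately, so it does not matter how the visitation distribution weights the samples. Our contributions are as follows:

- We prove the convergence theorem of Li et al. with the same step size, range of $K$ and constants, under the hypotheses that their proof uses. Beyond calculus, the only external result is the policy gradient theorem.
- We replace the regularity of the strongest adversary, the envelope theorem and the smoothness of the robust value by one differential inequality.
- We show that the visitation distribution need not be assumed Lipschitz in the adversary.

## 2 Preliminaries and Notations

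**MDP and ARPO.** Consider an MDP with states in $\mathbb R^n$, discount factor $\gamma$ and initial distribution $\mu_0$. An *adversary* $\vartheta$ assigns to each state $s$ a perturbation $\vartheta_s\in U:=[-\epsilon,\epsilon]^n$, and the agent acts by $\pi_\theta(\cdot\mid s+\vartheta_s)$, where $\theta\in\mathbb R^p$. Let $V(\theta,\vartheta)$ be the resulting value from $\mu_0$, and let $d_{\theta,\vartheta}$ be the discounted visitation distribution of pairs $z=(s,a)$. With $\vartheta^*(\theta)$ the strongest adversary, put

$$
\Phi(\theta):=\min_\vartheta V(\theta,\vartheta)=V(\theta,\vartheta^*(\theta)),\qquad g(\theta):=\nabla_\theta V(\theta,\vartheta)\big|_{\vartheta=\vartheta^*(\theta)}.
$$

ARPO maximizes the *robust value* $\Phi$. We will prove that $\nabla\Phi=g$.

**Policy Gradient.** The *sampled estimate* is

$$
\hat v(z;\theta,\vartheta):=\tfrac1{1-\gamma}\,\widehat Q(z)\log\pi_\theta(a\mid s+\vartheta_s),
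$$

where $\widehat Q$ is an unbiased action-value estimate that is not differentiated. We write $\nabla_\vartheta\hat v$ for the gradient in $\vartheta_s$. Expectations over $z$ also average over $\widehat Q$.

The policy gradient theorem (Sutton et al., 2000) states that a differentiable family of policies $\pi_t$ satisfies $\frac{d}{dt}V^{\pi_t}(\mu_0)=\frac1{1-\gamma}\mathbb E_{d^{\pi_t}}[Q^{\pi_t}(s,a)\frac d{dt}\log\pi_t(a\mid s)]$. Along a path $(\theta(t),\vartheta(t))$, the chain rule turns this into

$$
\dot V=\mathbb E_{z\sim d_{\theta(t),\vartheta(t)}}\Big[\langle\nabla_\theta\hat v,\dot\theta\rangle+\langle\nabla_\vartheta\hat v,\dot\vartheta_s\rangle\Big].\tag{PG}
$$

Dots denote right derivatives. As in Li et al., the policy is continuously differentiable and differentiation under expectations is allowed throughout. The latter is automatic in a finite MDP.

**Approximate Adversary.** An adversary $\vartheta$ is *$\delta$-approximate* for $\theta$ at a sample $z=(s,a)$ if

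$$
\langle\nabla_\vartheta\hat v(z;\theta,\vartheta),\ \vartheta_s-u\rangle\le\delta\qquad\text{for all }u\in U.
$$

ARPO updates $\theta_{k+1}=\theta_k+\eta\hat G_k$. Here $\hat G_k$ is the batch average of $\nabla_\theta\hat v(z;\theta_k,\vartheta)$, with $\vartheta$ being $\delta$-approximate at each sample. Let $G_k$ be the average over the same batch with $\vartheta^*(\theta_k)$ in place of $\vartheta$.

**Assumptions.** The following are Assumptions C.1–C.5 of Li et al. All constants are positive, and each inequality holds for all values of its arguments.

- **(A1)** The sampled gradients are Lipschitz:

$$
\begin{aligned}
\|\nabla_\theta\hat v(z;\theta,\vartheta)-\nabla_\theta\hat v(z;\theta',\vartheta')\|&\le L_{\theta\theta}\|\theta-\theta'\|+L_{\theta\vartheta}\|\vartheta_s-\vartheta'_s\|,\\
\|\nabla_\vartheta\hat v(z;\theta,\vartheta)-\nabla_\vartheta\hat v(z;\theta',\vartheta)\|&\le L_{\vartheta\theta}\|\theta-\theta'\|.
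\end{aligned}
$$

- **(A2)** $\|\nabla_\theta\hat v\|\le M_{\hat v}$.
- **(A3)** $\hat v(z;\theta,\vartheta')\ge\hat v(z;\theta,\vartheta)+\langle\nabla_\vartheta\hat v(z;\theta,\vartheta),\vartheta'_s-\vartheta_s\rangle+\frac\mu2\|\vartheta'_s-\vartheta_s\|^2$.
- **(A4)** $\|d_{\theta,\vartheta}-d_{\theta',\vartheta}\|_{\rm TV}\le L_{d\theta}\|\theta-\theta'\|$ and $\|d_{\theta,\vartheta}-d_{\theta,\vartheta'}\|_{\rm TV}\le L_{d\vartheta}\|\vartheta-\vartheta'\|$.
- **(A5)** $\mathbb E[\|G_k-g(\theta_k)\|^2\mid\theta_k]\le\sigma^2$.

**Conventions.** The original proof also uses three conventions without listing them. We adopt the same ones, and Appendix E shows where each occurs there.

- **(C1)** The strongest adversary $\vartheta^*(\theta)$ is $0$-approximate for $\theta$ at every sample.
- **(C2)** The exact stochastic gradient is unbiased: $\mathbb E[G_k\mid\theta_k]=g(\theta_k)$.
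- **(C3)** Vectors carry the Euclidean norm, adversaries carry the norm $\sup_s\|\vartheta_s\|$, and $\|d-d'\|_{\rm TV}=\int|d-d'|$.

## 3 Convergence Without Tracking the Strongest Adversary

This section states our one lemma and the convergence theorem. Both are proved in full in Appendix C.

### 3.1 A Lower Bound Against Every Adversary

Throughout, $L$ is the constant of Li et al.:

$$
L:=\frac{L_{\theta\vartheta}L_{\vartheta\theta}}{\mu}+L_{\theta\theta}+M_{\hat v}\Big(\frac{L_{d\vartheta}L_{\vartheta\theta}}{\mu}+L_{d\theta}\Big).
$$

**Lemma 3.1 (Path Inequality).** *In the setting of Section 2, for all $\theta,h\in\mathbb R^p$ and every adversary $\vartheta$,*

$$
V(\theta+h,\vartheta)\ \ge\ \Phi(\theta)+\langle g(\theta),h\rangle-\frac L2\|h\|^2.
$$

*Consequently, $\Phi(\theta+h)$ obeys the same lower bound, and $\Phi$ is differentiable with $\nabla\Phi=g$.*

Because the bound holds against every adversary, we never need to locate the strongest response to $\theta+h$.

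### 3.2 Convergence to First-Order Stationarity

**Theorem 3.1 (Convergence of ARPO; Li et al., 2025).** *In the setting of Section 2, let $\Delta:=\max_\theta\Phi(\theta)-\Phi(\theta_0)$. If $K\ge\Delta L/\sigma^2$ and $\eta=\sqrt{\Delta/(\sigma^2LK)}$, then*

$$
\frac1K\sum_{k=0}^{K-1}\mathbb E\|\nabla\Phi(\theta_k)\|^2\ \le\ 4\sigma\sqrt{\frac{\Delta L}{K}}+\frac{2L_{\theta\vartheta}^2\delta}{\mu}.
$$

The theorem follows by applying Lemma 3.1 to each update and summing.

## 4 Removing an Assumption via a Second Path

In the proof of Lemma 3.1 the two players move together. If the policy moves first and the adversary second, we never compare the visitation distributions of two different adversaries. This gives the following supplement, which is proved in Appendix D and is not needed for Theorem 3.1.

**Theorem 4.1 (Convergence Without $L_{d\vartheta}$).** *Omit the second inequality of (A4). Then Lemma 3.1 and Theorem 3.1 hold with $L$ replaced by any number at least*

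$$
L_0:=L_{\theta\theta}+M_{\hat v}L_{d\theta}+L_{\vartheta\theta}^2/\mu .
$$

*When (A1) is read with $\widehat Q$ held fixed, one may also replace $L_{\vartheta\theta}^2$ by $L_{\theta\vartheta}L_{\vartheta\theta}$ in $L_0$.*

In that reading, the term containing $L_{d\vartheta}$ can be deleted from $L$. In particular, Theorem 3.1 then holds whichever norm is placed on adversaries in (A4).

## 5 Conclusion

The convergence of ARPO rests on a one-sided quadratic bound for the robust value. We obtained this bound by integrating the policy gradient along an explicit path, using the strongest adversary at the starting point only. This recovers the theorem of Li et al. exactly and shows that one of its assumptions can be dropped.

## A Outline of Appendix

- **Appendix B:** Earlier work and what we take from it.
- **Appendix C:** Proofs of Lemma 3.1 and Theorem 3.1.
- **Appendix D:** Proof of Theorem 4.1.
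- **Appendix E:** The origin of the conventions, and limitations.

## B Related Work

**Convergence of Adversarial Training.** Bounds of the form in Theorem 3.1 appear in Sinha et al. (2018, Theorem 2) and Wang et al. (2019, Theorem 1). The latter introduced the criterion for an approximate adversary used here. Li et al. (2025) extended the analysis to reinforcement learning, where the sampling distribution depends on both players. These proofs go through Lipschitz continuity of the inner optimizer and an envelope formula (Danskin, 1967), as does the standard minimax analysis (Lin et al., 2020, Lemma 4.3). We keep two things from this line of work: the monotonicity inequality (1) below, and its use to bound the error of an approximate adversary. The speed of our path is suggested by their Lipschitz constant $L_{\vartheta\theta}/\mu$.

**Perturbation of Optimal Values.** Bounding an optimal value by playing quadratic growth against a Lipschitz perturbation is classical (Bonnans and Shapiro, 2000). So is proving differentiability by squeezing between two tangent functions. Here, however, only the sampled estimate is assumed strongly convex, and its weight in the gradient of $V$ changes with the adversary. The common-speed path handles this difficulty. To our knowledge, this argument and Theorem 4.1 are new.

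**Biased Stochastic Gradients.** Our final step is the usual telescoping argument (Ghadimi and Lan, 2013) with a bias term, as in the works above and in Ajalloeian and Stich (2020, Lemma 2). We include it in full and claim no novelty for it.

## C Proof of the Convergence of ARPO

### C.1 Preparations

Fix $\theta$ and write $\vartheta^*=\vartheta^*(\theta)$. Add (A3) for the pairs $(\vartheta,\vartheta^*)$ and $(\vartheta^*,\vartheta)$. Since $\langle\nabla_\vartheta\hat v(z;\theta,\vartheta^*),\vartheta_s-\vartheta_s^*\rangle\ge0$ by (C1), we obtain, for all $\vartheta$ and $z$,

$$
\langle\nabla_\vartheta\hat v(z;\theta,\vartheta),\ \vartheta_s-\vartheta^*_s\rangle\ \ge\ \mu\|\vartheta_s-\vartheta^*_s\|^2.\tag{1}
$$

**Proof of Lemma 3.1.** We may assume $h\ne0$. Let $\theta(t)=\theta+\min(t,1)h$. Let each $\vartheta_s(t)$ travel in a straight line from $\vartheta^*_s$ to $\vartheta_s$ at speed

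$$
c:=L_{\vartheta\theta}\|h\|/\mu,
$$

stopping when it arrives. Since $U$ is convex and bounded, the path is admissible and reaches $(\theta+h,\vartheta)$ in finite time. We bound the two terms of (PG) for $t>0$.

*The adversary's term is nonnegative.* It vanishes at a state that has stopped. At a moving state, $\vartheta_s(t)-\vartheta_s^*=t\dot\vartheta_s$ and $\|\dot\vartheta_s\|=c$. Since $\|\theta(t)-\theta\|\le t\|h\|$, inequality (1) and (A1) give

$$
\langle\nabla_\vartheta\hat v(z;\theta(t),\vartheta(t)),\dot\vartheta_s\rangle\ \ge\ \mu tc^2-L_{\vartheta\theta}\,t\|h\|\,c\ =\ 0.
$$

*The policy's term decreases at most linearly.* The vector $\mathbb E[\nabla_\theta\hat v]$ equals $g(\theta)$ at time $0$. By (A1) for the integrand, and (A2) and (A4) for the distribution, its change up to time $t$ has norm at most

$$
t\,(L_{\theta\theta}\|h\|+L_{\theta\vartheta}c)+t\,M_{\hat v}(L_{d\theta}\|h\|+L_{d\vartheta}c)\ =\ tL\|h\|.\tag{2}
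$$

Hence $\dot V\ge\langle g(\theta),h\rangle-tL\|h\|^2$ for $0<t<1$, and $\dot V\ge0$ afterwards. Integrating from the initial value $\Phi(\theta)$ proves the inequality.

Minimizing over $\vartheta$ gives the same lower bound for $\Phi(\theta+h)$. In the other direction, $\Phi(\theta+h)\le V(\theta+h,\vartheta^*)=\Phi(\theta)+\langle g(\theta),h\rangle+o(\|h\|)$. Therefore $\nabla\Phi(\theta)=g(\theta)$. ∎

### C.2 Main Convergence Result

**Proof of Theorem 3.1.** If $\Delta=0$, every iterate equals the maximizer $\theta_0$ and the left side is zero. Otherwise, put

$$
\tau:=L\eta\in(0,1],\qquad b:=L_{\theta\vartheta}\sqrt{\delta/\mu},\qquad g_k:=g(\theta_k),\qquad w_k:=\hat G_k-g_k.
$$

For a $\delta$-approximate adversary, the left side of (1) is at most $\delta$. Thus $\|\vartheta_s-\vartheta_s^*\|\le\sqrt{\delta/\mu}$ on the batch, and $\|\hat G_k-G_k\|\le b$ by (A1). Writing $\mathbb E_k$ for expectation given $\theta_k$, we get from (C2) and (A5) that

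$$
\|\mathbb E_kw_k\|\le b,\qquad \mathbb E_k\|w_k\|^2\le2\sigma^2+2b^2.
$$

Lemma 3.1 with $h=\eta(g_k+w_k)$ reads

$$
\frac2\eta\big(\Phi(\theta_{k+1})-\Phi(\theta_k)\big)\ \ge\ \|g_k\|^2+(1-\tau)\big(\|g_k\|^2+2\langle g_k,w_k\rangle\big)-\tau\|w_k\|^2.
$$

Since $\|g_k\|^2+2\langle g_k,\mathbb E_kw_k\rangle\ge-b^2$, the right side has conditional mean at least $\|g_k\|^2-2\tau\sigma^2-(1+\tau)b^2$. Taking expectations and averaging over $k$ gives

$$
\frac1K\sum_{k=0}^{K-1}\mathbb E\|g_k\|^2\ \le\ \frac{2\Delta}{\eta K}+2L\eta\sigma^2+2b^2\ =\ 4\sigma\sqrt{\frac{\Delta L}K}+\frac{2L_{\theta\vartheta}^2\delta}{\mu}.\qquad∎
$$

## D Analysis of the Second Path

**Proof of Theorem 4.1.** Appendix C.2 uses (A4) and the formula for $L$ only through Lemma 3.1, so it suffices to prove that lemma with $L_0$.

First move the policy from $\theta$ to $\theta+h$ with the adversary fixed at $\vartheta^*$. The estimate on the left of (2), with $c=0$, integrates to

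$$
V(\theta+h,\vartheta^*)\ge\Phi(\theta)+\langle g(\theta),h\rangle-\tfrac12(L_{\theta\theta}+M_{\hat v}L_{d\theta})\|h\|^2.
$$

Now restart the clock and move each perturbation from $\vartheta^*_s$ to $\vartheta_s$ at unit speed. By (1) and (A1), the integrand in (PG) is at least $\mu t-L_{\vartheta\theta}\|h\|$ at a moving state. It is zero at a stopped state. Therefore

$$
V(\theta+h,\vartheta)-V(\theta+h,\vartheta^*)\ \ge\ \int_0^\infty\min\{0,\ \mu t-L_{\vartheta\theta}\|h\|\}\,dt\ =\ -\frac{L_{\vartheta\theta}^2}{2\mu}\|h\|^2.
$$

Adding the two bounds proves the first claim.

With $\widehat Q$ fixed, the difference

$$
\hat v(z;\theta+h,\vartheta)-\hat v(z;\theta,\vartheta)=\int_0^1\langle\nabla_\theta\hat v(z;\theta+th,\vartheta),h\rangle\,dt
$$

is $L_{\theta\vartheta}\|h\|$-Lipschitz in $\vartheta_s$, so its gradient has at most that norm. The second line of (A1) thus holds with the constant $\min(L_{\theta\vartheta},L_{\vartheta\theta})$, whose square is at most $L_{\theta\vartheta}L_{\vartheta\theta}$. ∎

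## E Additional Discussions and Limitations

**Origin of the Conventions.** All statement numbers in this paragraph refer to Li et al. (2025).

- (C1) is the samplewise optimality inequality invoked in the proofs of Lemmas C.1 and C.4.
- The common batch appears in the proof of Lemma C.4, and (C2) is invoked in the proof of Theorem C.2.
- The norms in (C3) are those required by the proof of Lemma C.3, which inserts a per-state bound into Assumption C.4.
- Assumption C.5 is printed without the square on the norm. It is called a variance bound and is used in the form (A5).

**Unbiasedness Is Part of the Statement.** Without (C2), the theorem is false. Take a single state, $\gamma=0$, and a perturbation $u\in[-1,1]$. An action is a pair of independent signs $(i,j)$ with

$$
\Pr(i=1)=\tfrac14(2+\sin\theta),\qquad \Pr(j=1)=\tfrac14e^{u^2},
$$

and the reward is $j(2+i)$. Each $\hat v$ is a function of $\theta$ plus a strongly convex even function of $u$, and $|\nabla_\theta\hat v|\le3$. Also $\vartheta^*=0$ and $\Phi(\theta)=-1-\frac14\sin\theta$. Thus (A1)–(A5) and (C1) hold with $\sigma=4$, some $L_{\theta\theta}\ge1$, and arbitrarily small $L_{\theta\vartheta}>0$.

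The adversary $u=\sqrt{\log2}$ is $\delta$-approximate for a finite $\delta$ independent of $\theta$. Start at $\theta_0=0$, so that $\Delta=\frac14$, and draw the batches under this adversary. Then $\mathbb Ej=0$, so $\theta_k$ is a martingale with $\mathbb E\theta_k^2\le9K\eta^2\le\frac14$. Consequently,

$$
\mathbb E\,\Phi'(\theta_k)^2\ \ge\ \tfrac1{16}(1-\mathbb E\theta_k^2)\ \ge\ \tfrac3{64}.
$$

The bound in Theorem 3.1 falls below $\frac3{64}$ once $L_{\theta\vartheta}$ is small and then $K$ is large.

**Limitations.** We inherit the idealizations of the original result. Samplewise strong convexity and (C1) are restrictive, and the example shows that (C2) can fail for batches collected under the approximate adversary. Our argument also does not show that $\nabla\Phi$ is $L$-Lipschitz, an intermediate fact of the earlier proof that the theorem does not need.
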